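# Halfway from Shannon to Kolmogorov: The Memory Cost of Approximate Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many bits of a training set must be kept so that every later decision problem can be solved within $\epsilon$ of the risk attainable from the full data? For $n$ samples from a smooth model of fixed dimension $d$, the answer is known to be $\frac d2\log n$ to first order. We settle the question for Gaussian models on arbitrary compact ellipsoids, of any finite or infinite dimension. To first order, the memory is the average of the model's metric entropy at the noise scale and its Shannon capacity. This gives exact constants for high dimensional means, nonparametric regression and density estimation. We also find the order of the memory for Besov classes, where it can be polynomially larger than the metric entropy.

## 1 Introduction

Data are often stored long before anyone knows what they will be used for. If we trust a statistical model, we need only store a sufficient statistic. This may still be infinitely long, so it is natural to allow a small loss in performance. How short can an approximately sufficient statistic be, and which property of the model determines its length?

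Hayashi and Tan (2018) answered this for smooth families of fixed dimension. There the answer $\frac d2\log n$ agrees with two classical measures of complexity: Shannon's capacity of the channel from parameter to data, and Kolmogorov's metric entropy of the model. These measures separate in high dimensional and nonparametric models, and to our knowledge even the order of the memory was unknown there. We show (Theorem 1) that for Gaussian models on ellipsoids,

$$
\text{memory}\ \sim\ \frac{\text{metric entropy}+\text{capacity}}{2}.
$$

For regression with $s$ derivatives on the unit interval, the memory is an explicit constant times $n^{1/(2s)}$ (Corollary 2). Estimating the regression function at the minimax rate takes only order $n^{1/(2s+1)}$ bits (Zhu and Lafferty, 2018). Not knowing the task therefore has a polynomial price.

The main step replaces the supremum over decision problems by one reconstruction problem (Lemma 4). A statistic that serves every task must reproduce the observed data, including its noise, in a quadratic norm determined by the model. A second argument (Theorem 2) shows that for a much wider family of models, any short statistic can be replaced by a comparably short list of fixed coordinates.

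## 2 The Storage Problem

Logarithms are natural, so memory is measured in nats, and $\log_+x=\max(\log x,0)$. We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $\Phi$ for the standard normal distribution function.

### 2.1 Codes and Memory

An *experiment* is a family $(P_\theta)_{\theta\in\Theta}$ of distributions on a space $\mathcal X$. The observation $X\sim P_\theta$ is the whole data set.

**Definition 1 (Memory).** A *code of size $N$* is a pair of Markov kernels
$$
\mathcal X\ \overset{\phi}{\rightsquigarrow}\ \{1,\dots,N\}\ \overset{\psi}{\rightsquigarrow}\ \mathcal X .
$$
Its *error* is $\sup_\theta \mathrm{TV}(\psi\phi P_\theta,P_\theta)$. The *memory* $M_\epsilon$ is the least $\log N$ among codes of error at most $\epsilon$.

The encoder sees the data but not $\theta$. Given such a code, any decision rule can be run on the decoded data. For every $\theta$ and every loss with values in $[0,1]$, its risk rises by at most $\epsilon$. Conversely, by the randomization theorem (Le Cam, 1964), an encoder that preserves all risks in this sense admits such a decoder. Our proofs use only Definition 1. Note that shrinking $\Theta$ cannot increase the memory.

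### 2.2 Entropy and Capacity

The *Gaussian experiment* on $\Theta\subset\ell^2$ observes $X_i=\theta_i+Z_i$, where the $Z_i$ are independent standard normals. Here
$$
\mathrm{TV}(P_\theta,P_{\theta'})=\tau(\|\theta-\theta'\|),\qquad \tau(r):=2\Phi(r/2)-1\le r/\sqrt{2\pi}.
$$
Throughout, $\epsilon\in(0,1)$ is fixed, and the *noise scale* $\eta$ is defined by $\tau(\eta)=\epsilon$.

An *ellipsoid* is a set $\{\theta:\sum_i\theta_i^2/a_i^2\le1\}$ with positive semi-axes $a_i$, which are either finite in number or tend to zero. Its *entropy* and *capacity* are
$$
H(r):=\sum_i\log_+\frac{a_i}{r},\qquad \mathrm{Cap}:=\sup_\pi I(\theta;X),
$$
where $\pi$ ranges over priors on $\Theta$. The quantity $H(r)$ is the usual volumetric expression for the logarithm of the number of balls of radius $r$ needed to cover the ellipsoid (Dumer et al., 2004). Thus $H(\eta)$ measures the cost of specifying $P_\theta$ to within $\epsilon$ in total variation.

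### 2.3 Examples

**Example 1 (Mean Estimation).** We observe $n$ samples from $\mathcal N(\mu,I_d)$ with $\|\mu\|\le1$. By sufficiency of the sample mean, this is the ellipsoid with $a_1=\dots=a_d=\sqrt n$.

**Example 2 (Regression).** We observe $n$ independent pairs $(x,f(x)+\xi)$, with $x$ uniform on $[0,1]^d$ and $\xi$ an independent standard normal. The Fourier coefficients of $f$ satisfy $\sum_{\ell\in\mathbb Z^d}(1+\|\ell\|^2)^s|\hat f_\ell|^2\le R^2$, where $s>d/2$.

**Example 3 (Density Estimation).** We observe $n$ samples from a density $f$ on $[0,1]$ with
$$
\sqrt{f(x)}=c_0+\sqrt2\sum_{\ell\ge1}c_\ell\cos(\pi\ell x),\qquad \sum_{\ell\ge1}\ell^{2s}c_\ell^2\le R^2,\qquad c_0=\Big(1-\sum_{\ell\ge1}c_\ell^2\Big)^{1/2}.
$$
Here $s>1$, and $R$ is small enough that the series is always at least $1/2$.

## 3 Analysis of Memory via Reconstruction

Our main result assumes nothing about the dimension or the rate at which the axes decay. All proofs are in the appendix.

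**Theorem 1.** *Fix $0<\alpha<\eta<\beta$. Along every sequence of ellipsoids with $H(\beta)\to\infty$,*
$$
(1-o(1))\,\frac{H(\beta)+\mathrm{Cap}}2\ \le\ M_\epsilon\ \le\ (1+o(1))\,\frac{H(\alpha)+\mathrm{Cap}}2 .
$$

To see where the half comes from, take a ball of fixed radius $a>\eta$ in a large dimension $d$. Its capacity is negligible. Quantizing $X$ with mean squared error $D$ per coordinate costs $\frac d2\log(1/D)$ nats. If the decoder adds fresh noise to restore the variance, its output is close in law to $\mathcal N((1-D)\theta,I)$. The bias is proportional to $D$, the *square* of the quantization step. We can therefore take $D=\eta/a$, at a cost of $H(\eta)/2$.

For the converse, draw $\theta$ from a Gaussian prior and let $Y$ be the decoded data. Apply a test that checks the norm of $Y$ and thresholds $\langle\theta,\theta-Y\rangle/a$. On real data this statistic is nearly standard normal. On decoded data that pass the norm check, it is shifted by $a\|X-Y\|^2/(2d)$. Passing the test thus forces the code to reconstruct $X$, and a rearrangement inequality gives the cost of doing so.

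### 3.1 The Memory of a Training Set

**Corollary 1.** *In Example 1, as $n\to\infty$ with any $d=d(n)\ge1$,*
$$
M_\epsilon=(1+o(1))\,\frac d4\Big(\log n+\log_+\frac nd\Big).
$$

For fixed $d$ this is $\frac d2\log n$. The cost per dimension falls as the dimension grows, and has halved once $d\ge n$.

**Corollary 2.** *Fix $d,s,R$, and let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. As $n\to\infty$,*
$$
M_\epsilon=(1+o(1))\,\frac{s\,\omega_d}{2d}\Big(\frac{R\sqrt n}{\eta}\Big)^{d/s}\quad\text{in Example 2},
$$
$$
M_\epsilon=(1+o(1))\,\frac s2\Big(\frac{2R\sqrt n}{\eta}\Big)^{1/s}\quad\text{in Example 3}.
$$

In fixed dimension, the first order memory is the same for all $\epsilon\in(0,1)$. This is the strong converse of Hayashi and Tan (2018). Corollary 2 shows that it fails for nonparametric models, and gives the whole trade-off between memory and error.

### 3.2 Sparse Models

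Call $\Theta$ *solid* if $\theta\in\Theta$ and $|\theta'_i|\le|\theta_i|$ for all $i$ imply $\theta'\in\Theta$. Examples are $\ell^p$ balls, sets of sparse vectors and Besov bodies. Good estimators for sparse models choose coordinates after seeing the data. The next theorem shows that this freedom gains little when the task is unknown.

**Theorem 2.** *Let $\Theta\subset\ell^2$ be nonempty and solid, and let $\epsilon\le1/100$. If the Gaussian experiment on $\Theta$ has a code of size $N$ and error at most $\epsilon$, then there is a fixed set $I$ of coordinates with*
$$
|I|\le16\log N,\qquad \sup_{\theta\in\Theta}\|\theta_{I^c}\|\le25\epsilon .
$$
*Keeping $X_I$ and replacing the other coordinates by fresh noise therefore has error at most $10\epsilon$. The conclusion also holds if the encoder and decoder share a free random seed.*

For example, the unit $\ell^1$ ball of $\mathbb R^d$ needs memory at least $d/16$, although its metric entropy at any fixed scale is $O(\log d)$. The formula of Theorem 1 therefore does not extend to all convex sets.

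To define Besov bodies, split the coordinates into levels $l=0,1,\dots$, with $2^l$ coordinates $\theta_{(l)}$ at level $l$. For $1\le p,q\le\infty$, the body of radius $A$ consists of those $\theta$ for which the sequence $2^{l(s+1/2-1/p)}\|\theta_{(l)}\|_p$ has $\ell^q$ norm at most $A$. A sample of size $n$ corresponds to $A\asymp\sqrt n$.

**Corollary 3.** *Fix $\epsilon\le1/100$ and suppose $s':=s-\max(1/p-1/2,0)>0$. As $A\to\infty$, the Besov body has $M_\epsilon\asymp A^{1/s'}$, with or without a shared seed.*

The metric entropy of this body has order $A^{1/s}$. For $p<2$ the memory follows the slower rate of linear approximation instead.

### 3.3 Relation to other Compression Problems

**Approximate Sufficient Statistics.** Definition 1 is the blind, variational distance setting of Hayashi and Tan (2018), the closest earlier work. Their analysis uses the fixed dimensional asymptotics of Rissanen (1984) and Clarke and Barron (1990). A capacity lower bound gives only order $n^{d/(2s+d)}$ in Example 2.

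**Quantized Estimation.** Zhu and Lafferty (2018) find the sharp trade-off between bits and squared estimation error on Sobolev ellipsoids, which concerns a single task. Our shrinkage factors and Gaussian prior are modelled on Pinsker (1980). The Fisher information bound behind Theorem 2 is a standard tool in communication constrained estimation (Barnes et al., 2020). Shamir (2014) shows that finding one biased coordinate under an information constraint has a cost linear in the dimension.

**Generic Features.** When the model is unrestricted, van Rooyen and Williamson (2014) show that features preserve the value of every learning problem exactly when the data can be recovered from them with high probability. Lemma 4 is a reduction of this kind for a fixed Gaussian model, with a weighted squared error in place of exact recovery. Dubois et al. (2021) study the rate needed for all tasks that share an invariance.

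**Coding with a Prescribed Output Law.** Without a shared seed, requiring the output to have the law of the source doubles the optimal squared error. This effect is known from output constrained and perceptual source coding (Saldi et al., 2015; Blau and Michaeli, 2019), and Lemma 3 is a high probability form of it. Lemma 2 uses likelihood encoding and soft covering (Cuff, 2013), followed by the derandomization of Newman (1991).

## 4 Concluding Remarks and Future Work

We have found the first order memory of Gaussian experiments on ellipsoids, and of regression and density models equivalent to them. In fixed dimension, entropy and capacity agree to first order, so the answer could be read as either. In general it is their average.

Several questions remain. Our optimal codes use exponentially large random codebooks, and it would be useful to attain the same constant efficiently. For general Besov bodies, and for codes with a shared seed, we have determined the order but not the constant. Regression with $s\le d/2$ is not covered by the Gaussian equivalence we use, and needs another argument.

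## Appendix

Limits are taken along the given sequence of ellipsoids, whose index we suppress.

### A.1 The Capacity of an Ellipsoid

**Lemma 1.** *Fix $r>0$ and suppose $h:=H(r)\to\infty$. Put*
$$
t=\frac{\sqrt h}{\log h},\qquad L=\{i:a_i>t\},\qquad j=|L|.
$$
*Then $j=O(h/\log h)$ and $\mathrm{Cap}=H(t)+o(h)$.*

*Proof.* The first claim follows from $j\log(t/r)\le h$. In particular $j\log\log h=o(h)$, which we use repeatedly.

Let $Q$ be the product of $\mathcal N(0,1+a_i^2/t^2)$ for $i\in L$ and $\mathcal N(0,1)$ for $i\notin L$. For $\theta\in\Theta$,
$$
\mathrm{KL}(P_\theta\|Q)\le\frac12\sum_{i\in L}\log\Big(1+\frac{a_i^2}{t^2}\Big)+\frac{t^2}2\sum_i\frac{\theta_i^2}{a_i^2}\le H(t)+j+\frac{t^2}2 .
$$
Since $\mathrm{Cap}\le\sup_\theta\mathrm{KL}(P_\theta\|Q)$, this gives the upper bound.

For the lower bound, take $\theta_i$ independent and uniform on $[-a_i/\sqrt h,a_i/\sqrt h]$ for $i\in L$, and zero elsewhere. This prior is supported on $\Theta$ once $j\le h$. Adding independent noise does not decrease differential entropy, so
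$$
I(\theta;X)\ge\sum_{i\in L}\log\frac{2a_i}{\sqrt{2\pi e h}}=H(t)-O(j\log\log h).\qquad\blacksquare
$$

### A.2 From Real Valued Features to Finite Codes

Let $X\to U\to Y$ be a Markov chain of finite dimensional vectors with $X\sim P_\theta$. Suppose its two transition kernels have positive densities and do not depend on $\theta$. Let $R_\theta$ be the law of $Y$, and fix a distribution $\nu$ for $U$ with positive density. Write $w(x,\cdot)$ for the density, with respect to $\nu$, of $U$ given $X=x$. Write $v_\theta(y,\cdot)$ for that of $U$ given $Y=y$.

**Lemma 2.** *Let $\Theta_0$ be finite. Suppose that under every $\theta\in\Theta_0$, each of the events $w(X,U)>e^b$ and $v_\theta(Y,U)>e^b$ has probability at most $\delta$. Then there is a code of size*
$$
\lceil\delta^{-2}e^b\rceil\cdot\lceil\delta^{-2}\log(2|\Theta_0|)\rceil
$$
*whose output law is within $5\delta$ of $R_\theta$ in total variation for every $\theta\in\Theta_0$.*

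*Proof.* Let $N_0=\lceil\delta^{-2}e^b\rceil$ and draw $u_1,\dots,u_{N_0}$ independently from $\nu$. Put $\bar w=w\,\mathbb 1\{w\le e^b\}$ and $W(x)=N_0^{-1}\sum_m\bar w(x,u_m)$. The encoder sends $m$ with probability
$$
\frac{\bar w(x,u_m)}{N_0\max(1,W(x))},
$$
and gives any remaining probability to $m=1$. The decoder draws from the transition density $p(y\mid u_m)$.

Let $r_\theta$ be the density of $R_\theta$, and define
$$
z(y,u)=\mathbb E_\theta[\bar w(X,u)]\,\frac{p(y\mid u)}{r_\theta(y)}\,\mathbb 1\{v_\theta(y,u)\le e^b\},\qquad V(y)=\frac1{N_0}\sum_m z(y,u_m).
$$
By Bayes' rule, $z\le v_\theta$. Hence $z\le e^b$ and $\int z(y,u)\,d\nu(u)\le1$. Moreover, $\iint z\,d\nu\,dR_\theta$ is the probability that neither event in the hypothesis occurs, so it is at least $1-2\delta$.

Without the division by $\max(1,W)$, the output measure would dominate $V\,dR_\theta$. That division removes mass $\mathbb E_\theta(W(X)-1)_+$. The distance of the output law from $R_\theta$ is therefore at most
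$$
\int(1-V)_+\,dR_\theta+\mathbb E_\theta(W(X)-1)_+ .
$$
Over the random codebook, each of $V(y)$ and $W(x)$ has mean at most $1$ and variance at most $e^b/N_0\le\delta^2$. The expectations of the two terms are thus at most $3\delta$ and $\delta$.

Now draw $\lceil\delta^{-2}\log(2|\Theta_0|)\rceil$ independent codebooks. By Hoeffding's inequality and a union bound, for some outcome their average distance is at most $5\delta$ for every $\theta\in\Theta_0$. Fix that outcome. The encoder chooses one codebook uniformly and includes its index in the message. Convexity of total variation finishes the proof. $\blacksquare$

### A.3 Proof of Theorem 1: The Upper Bound

Put $h=H(\alpha)$ and take $t,L,j$ from Lemma 1. Fix $\gamma\in(\alpha,\eta)$ and $\delta\in(0,\gamma)$ with $\tau(\gamma)+7\delta<\epsilon$. Let
$$
S=\{i:\gamma<a_i\le t\},\qquad k=|S|\le h/\log(\gamma/\alpha).
$$

**Real valued features.** Let $\xi_i,\xi_i'$ be independent standard normals. Define
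$$
\begin{array}{llll}
i\in S: & D_i=\gamma/a_i, & U_i=\sqrt{1-D_i}\,X_i+\sqrt{D_i}\,\xi_i, & Y_i=\sqrt{1-D_i}\,U_i+\sqrt{D_i}\,\xi_i',\\[2pt]
i\in L: & D_i=h^{-1/2}, & U_i=X_i+\sqrt{D_i}\,\xi_i, & Y_i=U_i+\sqrt{D_i}\,\xi_i'.
\end{array}
$$
On all other coordinates put $Y_i=\xi_i'$. Then $Y$ has independent normal coordinates, and
$$
\|\mathbb E_\theta Y-\theta\|^2=\sum_{i\in S}\frac{\gamma^2\theta_i^2}{a_i^2}+\sum_{i\notin L\cup S}\theta_i^2\le\gamma^2 .
$$
The variances are $1$, except on $L$, where they are $1+2h^{-1/2}$. This change of variance contributes at most $j/h=o(1)$ in Kullback–Leibler divergence. By Pinsker's inequality, the law of $Y$ is within $\tau(\gamma)+o(1)$ of $P_\theta$, uniformly on $\Theta$.

**Their information content.** We apply Lemma 2 on the coordinates $L\cup S$. Let $\nu$ be the product of $\mathcal N(0,\lambda_i)$, with $\lambda_i=1$ on $S$ and $\lambda_i=a_i^2/t^2$ on $L$.

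Given $X$, the $U_i$ are independent normals with variances $D_i$. Given $Y$, they are independent normals with variances $D_i$ on $S$, and between $D_i/2$ and $D_i$ on $L$. Thus each of $\log w(X,U)$ and $\log v_\theta(Y,U)$ has the form
$$
\frac12\sum_{i\in L\cup S}\log\frac{\lambda_i}{D_i}+O(j)-\frac12\chi^2+\frac12\sum_{i\in L\cup S}\frac{U_i^2}{\lambda_i},
$$
where $\chi^2$ is a chi-squared variable with $j+k$ degrees of freedom. Uniformly in $\theta$:

- $\chi^2=k+o_P(h)$.
- $\sum_SU_i^2=k+o_P(h)$, since it is chi-squared with $k=O(h)$ degrees of freedom and noncentrality at most $t^2=o(h)$.
- $\sum_LU_i^2/\lambda_i$ has mean at most $t^2+2j=o(h)$.

The hypothesis of Lemma 2 therefore holds for all $\theta\in\Theta$ with
$$
b=H(t)+\frac j4\log h+\frac12\sum_{i\in S}\log\frac{a_i}\gamma+o(h)=\frac{H(\gamma)+H(t)}2+o(h).
$$
The last step uses $H(\gamma)=H(t)+j\log(t/\gamma)+\sum_S\log(a_i/\gamma)$.

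**A finite code.** By volume comparison, the projection of $\Theta$ onto $L\cup S$ has a $\delta$-net $\Theta_0$ of size at most $\prod_{L\cup S}(3a_i/\delta)=e^{O(h)}$. Lemma 2 gives a code with $\log N\le b+O(\log h)$. Its decoder fills the remaining coordinates with fresh noise.

Moving the projection of $\theta$ to the net changes both the output law and the law of $Y$ by at most $\delta$. The error is thus at most $\tau(\gamma)+7\delta+o(1)$, which is eventually below $\epsilon$. Lemma 1 and $H(\gamma)\le H(\alpha)$ give the stated bound. $\blacksquare$

### A.4 The Distance between Independent Vectors

**Lemma 3.** *Fix $0<\gamma<\gamma'$ and let $\mathcal B\subset\mathbb R^k$ be the centred ball of radius $\sqrt{\gamma'}$. If $\xi,\xi'$ are independent and have densities at most $1/\mathrm{vol}(\mathcal B)$, then $\Pr(\|\xi-\xi'\|^2\le2\gamma)\to0$ as $k\to\infty$, uniformly over the densities.*

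*Proof.* Riesz's inequality (Lieb and Loss, 2001, Theorem 3.7) states that for nonnegative $f,g,\kappa$ vanishing at infinity, the integral $\iint f(x)\kappa(x-y)g(y)\,dx\,dy$ does not decrease when all three are replaced by their symmetric decreasing rearrangements. Take $\kappa$ to be the indicator of the ball of radius $\sqrt{2\gamma}$. We may then assume that both densities $f,g$ are radially nonincreasing.

The convolution $\kappa*g$ is radially nonincreasing, since it is a mixture of intersection volumes of two balls. Among densities bounded by $1/\mathrm{vol}(\mathcal B)$, the integral is therefore largest when $f$ is uniform on $\mathcal B$. The same argument then applies to $g$.

For independent uniform vectors, both squared norms tend to $\gamma'$ in probability, and $\mathbb E\langle\xi,\xi'\rangle^2\le\gamma'^2/k$. Hence $\|\xi-\xi'\|^2\to2\gamma'$ in probability. $\blacksquare$

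### A.5 Proof of Theorem 1: The Lower Bound

Now put $h=H(\beta)$ and take $t,L,j$ from Lemma 1. Fix $c<1$ and $\gamma,\gamma'$ with
$$
\eta<\gamma<\gamma'<c\beta .
$$
Let $S=\{i:\beta<a_i\le t\}$ if this set has at least $h/(\log h)^{3/2}$ elements, and let $S=\emptyset$ otherwise. In the second case, the discarded axes contribute $o(h)$ to $H(\beta)$. Put $k=|S|$. By passing to subsequences, we may assume that $S$ is always empty or always nonempty. If it is nonempty, then $k\to\infty$ and $t^2/k\to0$.

By Lemma 1,
$$
B:=\sum_{i\in L}\log a_i-\frac j4\log h+\frac12\sum_{i\in S}\log\frac{a_i}\beta=\frac{H(\beta)+\mathrm{Cap}}2+o(h).
$$
Consider codes of size $N$ and error at most $\epsilon$. We must show $\log N\ge B-o(h)$.

**The prior.** Let the $\theta_i\sim\mathcal N(0,w_i)$ be independent, with
$$
w_i=\frac{a_i^2}h\quad(i\in L),\qquad w_i=\frac{b_i^2}k,\ \ b_i:=ca_i\quad(i\in S),
$$
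and put $\theta_i=0$ elsewhere. The other coordinates of the data are independent noise, which we regard as randomness of the encoder. From now on, $X$ and the decoded data $Y$ are restricted to $L\cup S$.

In probability, $\sum_L\theta_i^2/a_i^2\to0$, and $\sum_S\theta_i^2/a_i^2\to c^2$ if $S\ne\emptyset$. So $\theta\in\Theta$ with probability tending to one, and
$$
\mathrm{TV}\big(\mathrm{law}(\theta,X),\mathrm{law}(\theta,Y)\big)\le\epsilon+o(1).\tag{1}
$$
Put $v_i=w_i/(1+w_i)$. The Gaussian posterior formula and the Markov chain $\theta\to X\to Y$ give
$$
\theta_i=v_iX_i+\sqrt{v_i}\,\zeta_i,\tag{2}
$$
where $\zeta$ is a standard normal vector independent of $(X,Y)$. Define
$$
\|x\|_L^2=\sum_{i\in L}v_ix_i^2,\qquad \|x\|_S^2=\sum_{i\in S}q_ix_i^2,\qquad q_i:=\frac{v_i}{b_i}=\frac{b_i}{k(1+w_i)} .
$$

Suppose $S\neq\emptyset$. Both $\sum_S\theta_i^2/b_i$ and $\|X\|_S^2$ have mean $\mu:=\sum_Sb_i/k$ and variance $2\sum_Sb_i^2/k^2\le2t^2/k\to0$. So there is a sequence $\delta\to0$ for which
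$$
G_1=\Big\{x:\ \big|\|x\|_S^2-\mu\big|\le\delta,\ \ \Big|\frac1k\sum_{i\in S}\frac{x_i^2}{1+w_i}-1\Big|\le\delta\Big\}
$$
satisfies $\Pr(X\in G_1)\to1$. If $S=\emptyset$, let $G_1$ be the whole space and $\delta=0$.

**Lemma 4 (Reconstruction).** *Let $G\subseteq G_1$ be any Borel sets with $\Pr(X\in G)\to1$. Then the event*
$$
\mathcal R=\big\{X\in G,\ \ Y\in G,\ \ \|X-Y\|_L^2\le2\sqrt h,\ \ \|X-Y\|_S^2\le2\gamma\big\}
$$
*satisfies $\liminf\Pr(\mathcal R)\ge\tau(\gamma)-\epsilon>0$.*

*Proof.* Define
$$
T_L(\theta,y)=\sum_{i\in L}\frac{(\theta_i-v_iy_i)^2}{v_i},\qquad T_S(\theta,y)=\sum_{i\in S}\frac{\theta_i(\theta_i-y_i)}{b_i}.
$$
Say that $(\theta,y)$ *passes* if $y\in G$, $T_L\le j+\sqrt h$ and $T_S\le\gamma/2$. Assume first that $S\ne\emptyset$.

On real data, $T_L$ is chi-squared with $j=o(h)$ degrees of freedom. Also $T_S=-\sum_S\theta_iZ_i/b_i$ converges in law to a standard normal. Hence
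$$
\Pr((\theta,X)\text{ passes})\to\Phi(\gamma/2).\tag{3}
$$

On decoded data, (2) shows that given $(X,Y)$, the statistic $T_L$ is noncentral chi-squared. Its mean is $j+\Delta$ and its variance is $2j+4\Delta$, where $\Delta=\|X-Y\|_L^2$. If $\Delta>2\sqrt h$, Chebyshev's inequality bounds the conditional probability of passing by
$$
\frac{2j+4\Delta}{(\Delta/2)^2}\le\frac{2j}h+\frac8{\sqrt h}=o(1).
$$
Again by (2),
$$
T_S(\theta,Y)=\sum_{i\in S}\frac{\theta_i^2}{b_i}-\sum_{i\in S}q_iX_iY_i-\Gamma,\qquad \Gamma:=\sum_{i\in S}\frac{\sqrt{v_i}\,Y_i}{b_i}\,\zeta_i .
$$
The first sum is $\mu+o_P(1)$. When $X,Y\in G$, polarization shows that the second is within $\delta$ of $\mu-\frac12\|X-Y\|_S^2$. On this event,
$$
T_S(\theta,Y)=\tfrac12\|X-Y\|_S^2-\Gamma+o_P(1).
$$
Given $(X,Y)$, the variable $\Gamma$ is centred normal with variance $k^{-1}\sum_SY_i^2/(1+w_i)$, which is within $\delta$ of $1$ when $Y\in G$. So the probability of passing while $X\in G$ and $\|X-Y\|_S^2>2\gamma$ is at most $\Phi(-\gamma/2)+o(1)$. Altogether,
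$$
\Pr((\theta,Y)\text{ passes})\le\Pr(\mathcal R)+\Phi(-\gamma/2)+o(1).\tag{4}
$$
Combining (1), (3) and (4) proves the claim. If $S=\emptyset$, the same argument applies with $1$ in place of $\Phi(\gamma/2)$ and $0$ in place of $\Phi(-\gamma/2)$. $\blacksquare$

It remains to show that a short code makes $\mathcal R$ unlikely. Suppose, for a contradiction, that $\log N\le B-\kappa h$ along a subsequence, for some fixed $\kappa>0$.

**Bounding the conditional densities.** Let $P$ and $Q$ be the marginal laws of $X$ and $Y$. By the Lebesgue decomposition and Markov's inequality, there is a set $G_0$ with $P(G_0)\ge1-1/h$ on which $Q\le hP$ as measures. Take $G=G_0\cap G_1$.

Given the message $m$, the vectors $X$ and $Y$ are independent. Messages of probability less than $1/(hN)$ have total probability at most $1/h$. Fix any other message. The conditional laws of $X$ and $Y$ are then bounded by $hNP$ and $hNQ$. By the definition of $G$, their restrictions to $G$ have Lebesgue densities $f,g$ bounded by
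$$
\Lambda=h^2N\,e^{-k(1-\delta)/2}\prod_{i\in L\cup S}\big(2\pi(1+w_i)\big)^{-1/2}.
$$

**The coordinates in $L$.** Let $K=\{z\in\mathbb R^L:\|z\|_L^2\le2\sqrt h\}$, with volume $1$ if $L=\emptyset$. A ball of radius $r$ in $\mathbb R^j$ has volume at most $(2\pi er^2/j)^{j/2}$. Since $v_i(1+w_i)=a_i^2/h$ on $L$,
$$
\log\mathrm{vol}(K)-\frac12\sum_{i\in L}\log\big(2\pi(1+w_i)\big)\le-\sum_{i\in L}\log a_i+\frac j4\log h+\frac j2\log\frac{2eh}j.\tag{5}
$$
The last term, read as zero when $j=0$, is $o(h)$ because $j=o(h)$.

If $S=\emptyset$, then $\Pr(\mathcal R\mid m)\le\Lambda\,\mathrm{vol}(K)\le e^{-\kappa h+o(h)}$, which contradicts Lemma 4. So assume $S\ne\emptyset$.

Let $f_L,g_L$ be the marginals of $f,g$ on $\mathbb R^L$. On $\mathcal R$ we have $x_L\in y_L+K$. Pairs with $f_L(x_L)<1/(h\,\mathrm{vol}(K))$ therefore contribute at most $1/h$ to $\Pr(\mathcal R\mid m)$, and the same holds for $g_L$. For every other pair $(x_L,y_L)$, the probability densities
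$$
f(x_L,\cdot)/f_L(x_L)\quad\text{and}\quad g(y_L,\cdot)/g_L(y_L)
$$
on $\mathbb R^S$ are at most $h\Lambda\,\mathrm{vol}(K)$.

**The coordinates in $S$.** Multiply coordinate $i$ by $\sqrt{q_i}$, so that $\|\cdot\|_S$ becomes the Euclidean norm. The density bound becomes $\Lambda'=h\Lambda\,\mathrm{vol}(K)\prod_Sq_i^{-1/2}$. Let $\mathcal B$ be the ball of Lemma 3. Using (5), $q_i(1+w_i)=ca_i/k$ and $\mathrm{vol}(\mathcal B)\le(2\pi e\gamma'/k)^{k/2}$, we get
$$
\log\big(\Lambda'\,\mathrm{vol}(\mathcal B)\big)\le\log N-B+o(h)-\frac k2\Big(\log\frac{c\beta}{\gamma'}-\delta\Big).
$$
This is eventually negative. Lemma 3 therefore applies to each remaining pair $(x_L,y_L)$, uniformly in the pair and in $m$. Integrating over the pairs and averaging over messages gives $\Pr(\mathcal R)\le3/h+o(1)$. This contradicts Lemma 4. $\blacksquare$

### A.6 Proof of Corollary 1

For every fixed $r$, we have $h=H(r)\sim\frac d2\log n$. Lemma 1 gives
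$$
\mathrm{Cap}=d\log_+\frac{\sqrt n\,\log h}{\sqrt h}+o(h)=\frac d2\log_+\frac nd+o(d\log n).
$$
For the second equality, both positive parts eventually vanish if $d\ge n^2$. Otherwise the two main terms differ by $O(d\log\log n)$. Now apply Theorem 1. $\blacksquare$

### A.7 Proof of Corollary 2

Suppose kernels $T_1,T_2$ satisfy $\mathrm{TV}(T_1P_\theta,Q_\theta)\le\Delta$ and $\mathrm{TV}(T_2Q_\theta,P_\theta)\le\Delta$ for all $\theta$. If $(\phi,\psi)$ is a code of error $\epsilon$ for $(Q_\theta)$, the triangle inequality shows that $(\phi T_1,T_2\psi)$ has error at most $\epsilon+2\Delta$ for $(P_\theta)$. Two sequences of experiments are *asymptotically equivalent* if such kernels exist with $\Delta\to0$. A first order formula for $M_\epsilon$ whose constant is continuous in $\epsilon$ therefore passes from one to the other.

**Regression.** Reiß (2008) proves that Gaussian regression with uniform random design, over periodic Sobolev balls with $s>d/2$, is asymptotically equivalent to observing $f\,dx+n^{-1/2}dW$. In the real Fourier basis, this is the ellipsoid with axes $A(1+\|\ell\|^2)^{-s/2}$, where $A=R\sqrt n$. Counting lattice points gives, for fixed $r$,
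$$
H(r)=\int_r^\infty\#\{\ell:a_\ell>u\}\,\frac{du}u\sim\frac{s\,\omega_d}d\Big(\frac Ar\Big)^{d/s}.
$$
Since $t\to\infty$ in Lemma 1, we have $\mathrm{Cap}=o(A^{d/s})$. Apply Theorem 1, and then let $\alpha,\beta\to\eta$.

**Density estimation.** Nussbaum (1996) proves that sampling from densities on $[0,1]$ is asymptotically equivalent to observing $\sqrt f\,dx+\frac12n^{-1/2}dW$, provided the densities are bounded below and lie in a Hölder ball of exponent greater than $1/2$. Example 3 meets these conditions by Sobolev embedding. We may thus use the Gaussian experiment with $\theta_\ell=2\sqrt n\,c_\ell$ for $\ell\ge0$. Put $A=2R\sqrt n$ and fix a small $\delta>0$.

For the upper bound, the parameter set lies in the ellipsoid with $a_0=2\sqrt{n/\delta}$ and $a_\ell=A\ell^{-s}/\sqrt{1-\delta}$. This ellipsoid has $H(r)\sim s\,(A/(r\sqrt{1-\delta}))^{1/s}$.

For the lower bound, restrict to $c_\ell=0$ for $1\le\ell<\delta A^{1/s}$. Then $\sum_{\ell\ge1}c_\ell^2=O(1/n)$, so $\theta_0=2\sqrt n+o(1)$ uniformly. The restricted experiment is therefore asymptotically equivalent to the ellipsoid with axes $A\ell^{-s}$, $\ell\ge\delta A^{1/s}$. Its entropy is
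$$
H(r)=\big(sr^{-1/s}-O(\delta\log(1/\delta))+o(1)\big)A^{1/s}.
$$
Both capacities are $o(A^{1/s})$, as before. Apply Theorem 1, and then let $\delta\to0$ and $\alpha,\beta\to\eta$. $\blacksquare$

### A.8 Proof of Theorem 2

Let $m$ denote the message, together with the shared seed if there is one. Expectations are under $\theta=0$, which belongs to $\Theta$. Put $J_i=\mathbb E\big[(\mathbb E[X_i\mid m])^2\big]$. The normal law maximizes entropy for a given variance, so
$$
I(X_i;m)\ge-\tfrac12\log(1-J_i)\ge J_i/2 .
$$
The $X_i$ and the seed are independent, so $\sum_iI(X_i;m)\le I(X;m)\le\log N$. Hence the set $I=\{i:J_i>1/8\}$ has at most $16\log N$ elements.

Put $\rho=25\epsilon\le1/4$, and let $\theta\in\Theta$ have norm $\rho$. The likelihood ratio is
$$
\frac{dP_\theta}{dP_0}=1+\langle\theta,X\rangle+E,\qquad \mathbb EE^2=e^{\rho^2}-1-\rho^2\le\rho^4 .
$$
The two laws of $m$ are at distance at least $\tau(\rho)-2\epsilon$, by data processing through the decoder. Their likelihood ratio is the conditional expectation of the one above. Thus
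$$
\tau(\rho)-2\epsilon\le\frac12\big\|\mathbb E[\langle\theta,X\rangle\mid m]\big\|_{L^2}+\frac{\rho^2}2 .
$$
Since $\tau(\rho)\ge0.39\rho$ and $2\epsilon=0.08\rho$, the $L^2$ norm is at least $0.37\rho$.

Suppose some point of $\Theta$ has norm greater than $\rho$ outside $I$. By solidity, $\Theta$ contains a finitely supported $\theta$ of norm $\rho$ that vanishes on $I$, along with all its sign changes. Square the last bound and average over the signs. This gives $\sum_iJ_i\theta_i^2\ge0.37^2\rho^2>\rho^2/8$, contradicting the definition of $I$. Finally, $\tau(25\epsilon)\le10\epsilon$. $\blacksquare$

### A.9 Proof of Corollary 3

For the lower bound, take $I$ from Theorem 2, and let $l$ be the first level with $2^l\ge2|I|$. At least half the coordinates of this level lie outside $I$. The body contains a vector supported on them with norm at least $A2^{-ls'}/\sqrt2$: take a single coordinate if $p\le2$, and a constant vector if $p\ge2$. Hence $A2^{-ls'}\le25\sqrt2\,\epsilon$. Since $2^l\le4|I|+1\le64\log N+1$, we get $\log N=\Omega(A^{1/s'})$.

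For the upper bound, every point of the body satisfies $\|\theta_{(l)}\|_2\le A2^{-ls'}$. Let $l_0=\lceil\log_2A^{1/s'}\rceil$, and give each coordinate at level $l$ the semi-axis
$$
2A\,2^{-ls'}(1+|l-l_0|).
$$
This ellipsoid contains the body, because $\sum_l(1+|l-l_0|)^{-2}\le4$. For fixed $r$, only levels $l\le l_0+O(1)$ contribute to $H(r)$, and level $l$ contributes $O(2^l(1+|l-l_0|))$. Thus $H(r)=O(A^{1/s'})$. Lemma 1 gives the same bound on the capacity, and Theorem 1 completes the proof. $\blacksquare$
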